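# Maximum Entropy Approximation at Every Sample Size: Optimal Rates in the Number of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the maximum entropy (maxent) density based on $m$ exact moments approximates the distribution of a sum of $n$ iid real random variables. Suppose that the square root of their density is $\beta$-Hölder in $L^2$, $0<\beta\le1$, and that their tails are at most of order $\exp(-c|y|^\alpha)$, $\alpha\ge1$. For every fixed $n$, the worst-case total variation error has exact order $m^{-(1-1/\alpha)\beta n}$ if $\alpha>1$, and $(\log m)^{-\beta n}$ if $\alpha=1$. No method based on the same moments has a better order. If $\alpha>1$, or if the summands are nonnegative and satisfy a condition on their exponential tilts, the error is at most $C\binom{n+m}{n}^{-c}$ for all $n$ and all even $m\ge4$. For the nonnegative class this is optimal up to the value of $c$. Under the same conditions, a number of moments proportional to $n$ gives large deviation probabilities with exponentially small relative error. For skewed summands bounded on one side, no truncation of the Edgeworth series has error below $e^{-Cn}$.

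## 1 Introduction

Inference from a small sample requires the distribution of a statistic at the sample size actually observed, often far into the tail. For sums of independent variables there are two classical tools. The saddlepoint approximation of Daniels (1954) has a small relative error in the tails, but it needs the whole cumulant generating function. The Edgeworth expansion needs only moments, but it can be negative, and at a fixed sample size it generally diverges as terms are added.

Field and Hampel (1982) observed that the Edgeworth expansion improves when it is moved into the exponent. Wu and Wang (2006) went further and chose the polynomial in the exponent to match the moments, which gives the maxent density. They argue that, for a fixed number of moments and under an integrability assumption, this density has the Edgeworth order of accuracy as $n\to\infty$. Their experiments suggest that it often does better when $n$ is small.

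A limit in $n$ cannot settle the question behind that proposal. At a given sample size, how accurate can an approximation built from moments be, and does the maxent density reach that accuracy?

We answer this question for sums of iid variables with at most exponential tails and a density whose square root is $\beta$-Hölder in $L^2$. The density may have jumps, zeros, gaps in its support and some unbounded peaks.

The first result holds for every fixed $n$. The worst-case maxent error for a sum of $n$ observations has, as $m\to\infty$, the order of the $n$-th power of the error for one observation. No other use of the $m$ moments has a better order, although the maxent method uses neither $n$ nor the smoothness and tail parameters.

The second result is uniform in $n$ and $m$. For tails of order $\exp(-c|y|^\alpha)$ with $\alpha>1$, and for a class of nonnegative variables that contains the gamma and log-concave laws, the error is at most
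$$C\binom{n+m}{n}^{-c}.$$
For the nonnegative class, every method has a worst-case error of at least a fixed power of the same quantity. On the logarithmic scale, observations and moments are therefore interchangeable in that class.

To our knowledge, no rate in $m$ for the maxent approximation of sums was known in this generality. The obstacle is that the method approximates the logarithm of a density, and smoothness of a density says little about its logarithm where the density is small. We show that convolution also controls the logarithm. The reason is that a shift of the sum can be absorbed by any one summand, so it causes trouble only when it does so for all $n$ summands at once.

Section 2 defines the approximation and reviews earlier work. Section 3 states the rates. Section 4 treats tail probabilities and the Edgeworth series. Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

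## 2 Background

Let $Y,Y_1,\dots,Y_n$ be iid with density $f$, and let $f_n$ be the density of $S_n=Y_1+\dots+Y_n$. We measure errors by
$$V(u,v)=\int|u-v|,\qquad D(u\|v)=\int\Big(u\log\frac uv-u+v\Big).$$
For probability densities, $D$ is the Kullback–Leibler distance, and $V^2\le2D$.

For even $m\ge2$, the *maxent approximation* $p_{n,m}$ is the minimizer of $D(f_n\|p)$ over probability densities $p=e^{-P}$ on $\mathbb R$, where $P$ is a polynomial of degree at most $m$. We write
$$D_{n,m}=D(f_n\|p_{n,m}).$$
Under the assumptions below, the minimizer exists, is unique, and depends only on the first $m$ moments of $S_n$ (Barndorff-Nielsen, 1978, Chapter 9).

Whenever a density of maximum entropy with these moments exists, it is $p_{n,m}$; compare Theorem 3 of Wu and Wang (2006). The definition also covers moments for which the maximum is not attained, a case discussed by Novi Inverardi and Tagliani (2021). Standardizing $S_n$ changes neither error, and $D_{n,m}$ is nonincreasing in $m$.

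Earlier work mostly varies one of the two parameters. For fixed $m$, Harremoës (2005) and Wu and Wang (2006) relate the maxent density to the Edgeworth expansion. The case $m=2$ is the entropic central limit theorem, whose rate was found by Bobkov, Chistyakov and Götze (2013).

For a fixed density and $m\to\infty$, convergence is studied by Borwein and Lewis (1991) and, on unbounded domains, by Frontini and Tagliani (1997). Barron and Sheu (1991) obtain the rate $D=O(m^{-2r})$ on a compact interval when the log-density has $r$ square-integrable derivatives. This requires a density bounded away from zero. It excludes every sum of two or more variables with bounded densities, since the density of such a sum tends to zero at the ends of its support. Optimal recovery from moments has recently been studied for Gaussian mixtures by Do and Dao (2026).

We borrow from two other areas. The scales $m^{1-1/\alpha}$ and $\log m$ are those of weighted polynomial approximation; see Lubinsky (2007). Our treatment of exponential tails uses the Meixner–Pollaczek generating function, as do Bizeul and Klartag (2025). Smoothing of the score by convolution is studied by Bobkov (2019, 2024). Inequality (2) below is a finite-difference form of his bound on higher-order Fisher information.

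## 3 Asymptotic properties

Fix $0<\beta\le1$, $1\le\alpha\le\infty$ and $A\ge1$. Let $\mathcal F(\alpha,\beta,A)$ be the class of densities satisfying the following two conditions.

**(A1)** $\|\sqrt{f(\cdot+h)}-\sqrt f\|_2\le A|h|^\beta$ for all real $h$.

**(A2)** $E\exp(|Y/A|^\alpha)\le2$. For $\alpha=\infty$ this means $|Y|\le A$.

Finite Fisher information gives (A1) with $\beta=1$, and bounded variation gives it with $\beta=1/2$.

Let $M(\theta)=Ee^{\theta Y}$. When this is finite, let $f_\theta(y)=e^{\theta y}f(y)/M(\theta)$, let $E_\theta$ denote expectation under $f_\theta$, and put $I(\theta)=D(f_\theta\|f)$. Some results use a third condition.

**(A3)** $E_\theta\exp\{|Y|/(Ae^{AI(\theta)})\}\le2$ whenever $M(\theta)$ and $I(\theta)$ are finite.

Let $\mathcal F_+(\beta,A)$ consist of the densities in $\mathcal F(1,\beta,A)$ that are supported on $[0,\infty)$ and satisfy (A3). Appendix B shows that (A3) holds, after enlarging $A$, for log-concave densities, for gamma densities, and throughout $\mathcal F(\alpha,\beta,A)$ when $\alpha>1$.

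Define
$$T_\alpha(\lambda)=\lambda^{1-1/\alpha}\quad(\alpha>1),\qquad T_1(\lambda)=\log\lambda .$$
A real Lipschitz function has *bandwidth* $\tau$ if its Fourier transform is supported in $[-\tau,\tau]$. The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,A$, unless stated otherwise.

Three lemmas lead to the first theorem. We write $\Delta_hu=u(\cdot+h)-u$.

**Lemma 1.** *Assume (A1). Put $d_h=4(\Delta_h\sqrt f)^2$, and let $b_h=d_h^{*n}$ be its $n$-fold convolution. Then $\int b_h\le(4A^2|h|^{2\beta})^n$ and, almost everywhere,*
$$f_n(x)\le4nf_n(x+h)+b_h(x),\tag{1}$$
$$|\Delta_h^nf_n(x)|^2\le b_h(x)\sum_{j=0}^nf_n(x+jh).\tag{2}$$

Inequality (1) takes the place of a lower bound on the density. Together with (2), it lets us approximate $\log f_n$ as if it had $\beta n$ derivatives.

**Lemma 2.** *Assume (A1) and fix $n$. For $0<\delta\le1$ there is a function $G$ of bandwidth $1/\delta$ such that*
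$$|G'|\le C/\delta,\qquad D(f_n\|e^{-G})\le C\delta^{2\beta n}.$$
*Here $C$ also depends on $n$.*

A polynomial that falls far below $G$, even in a remote region, can ruin the normalization. We therefore approximate $G$ from above on the whole line.

**Lemma 3.** *Assume (A2), and let $T=T_\alpha$. If $Y\ge0$, one may instead take $T(\lambda)=\lambda^{1/4}$. Let $m\ge Cn$ be even, and let $G$ have bandwidth $cT(m/n)$ with $|G'|\le\Gamma$. Then there is a polynomial $P$ of degree at most $m$ such that $P\ge G$ on $\mathbb R$ and*
$$E(P-G)(S_n)\le C\Gamma e^{-c\sqrt{mn}}.$$

**Theorem 1.** *Fix $n\ge1$, and allow $c,C$ to depend on $n$. For every even $m\ge2$ and every $f\in\mathcal F(\alpha,\beta,A)$,*
$$\tfrac12V(f_n,p_{n,m})^2\le D_{n,m}\le C\,T_\alpha(m)^{-2\beta n}.$$
*Conversely, if $A\ge A_0(\alpha,\beta)$, then for every such $m$ the class contains densities $f,\tilde f$ with the same first $m$ moments and*
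$$V(f_n,\tilde f_n)\ge c\,T_\alpha(m)^{-\beta n}.$$

A method based on $m$ moments returns the same answer for $f$ and $\tilde f$. Its error for one of them is at least half their distance. Thus the maxent approximation attains the minimax order, both in total variation and in Kullback–Leibler distance, at every fixed sample size.

In the next theorem the constants depend on neither $n$ nor $m$.

**Theorem 2.** *(a) If $f\in\mathcal F(1,\beta,A)$, then for all $n\ge1$ and all even $m\ge4$,*
$$D_{n,m}\le C\,(Cm/n)^{m-2}.$$
*(b) If $f\in\mathcal F(\alpha,\beta,A)$ with $\alpha>1$, or if $f\in\mathcal F_+(\beta,A)$, then for all $n\ge1$ and all even $m\ge4$,*
$$D_{n,m}\le C\binom{n+m}{n}^{-c}.$$

**Theorem 3.** *If $A$ exceeds an absolute constant, then for all $n\ge1$ and $m\ge2$ there are $f,\tilde f\in\mathcal F_+(\beta,A)$ with the same first $m$ moments and*
$$V(f_n,\tilde f_n)\ge\frac1{16}\binom{n+m}{n}^{-18}.$$
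*When $m\le n$, the same pair satisfies $V(f_n,\tilde f_n)^2\ge c\,(cm/n)^{m-1}$.*

On $\mathcal F_+(\beta,A)$ with $A$ large, the worst-case error of the maxent method and that of the best method therefore both lie, up to constant factors, between two fixed negative powers of $\binom{n+m}{n}$.

## 4 Tail probabilities and the Edgeworth series

Theorem 2(b) controls relative errors in the large deviation range.

**Corollary 1.** *Let $f$ be as in Theorem 2(b), and let $t$ satisfy $\Pr(Y>t)>0$. There is $\lambda$, depending on $f$ and $t$, such that for all $n\ge1$ and all even $m\ge\lambda n$,*
$$\sup_{x\le nt}\left|\frac{\int_x^\infty p_{n,m}}{\Pr(S_n>x)}-1\right|\le e^{-n}.$$
*The corresponding statement holds for lower tails.*

For comparison, the usual saddlepoint approximation has relative error of order $1/n$ and uses the whole cumulant generating function.

The Edgeworth series cannot make comparable use of further moments. Its divergence is classical, and the next result gives a lower bound for all of its truncations. Let $g_{n,r}$ be the Edgeworth approximation to $f_n$ through the term of order $n^{-r/2}$.

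**Theorem 4.** *Suppose that $Y$ has all moments and nonzero third cumulant, and that $f$ has no real-analytic version. The last condition holds if $Y$ is bounded on one side. There is $C$, depending on $f$, such that for all $n\ge1$,*
$$\inf_{r\ge0}V(f_n,g_{n,r})\ge e^{-Cn},\qquad V(f_n,g_{n,r})>1\quad\text{for } r>Cn.$$

When Theorems 2(b) and 4 both apply, there is thus a single $\lambda$ such that the maxent approximation with $m\ge\lambda n$ moments beats every Edgeworth truncation, at every sample size.

## 5 Examples

Table 1 lists some cases of Theorem 1.

Table 1: Order of the worst-case total variation error for fixed $n$

| Tails of $Y$ | $\beta=1$ | $\beta=1/2$ |
|---|---|---|
| Bounded | $m^{-n}$ | $m^{-n/2}$ |
| Sub-Gaussian | $m^{-n/2}$ | $m^{-n/4}$ |
| Exponential, two-sided | $(\log m)^{-n}$ | $(\log m)^{-n/2}$ |

The first two experiments of Wu and Wang (2006) use exponential and squared normal summands. Both densities decrease on $(0,\infty)$, so
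$$\|\Delta_h\sqrt f\|_2^2\le\|\Delta_hf\|_1=2\Pr(Y\le|h|).$$
Thus (A1) holds with $\beta=1/2$ and $\beta=1/4$, respectively. Both are gamma densities, so Theorem 2, Corollary 1 and Theorem 4 apply. At each fixed $n$, the maxent error tends to zero at least as fast as $m^{-cn}$, while the Edgeworth error eventually exceeds one.

Their third experiment uses Student's $t$ distribution. It has only finitely many moments and is outside our setting.

## 6 Conclusion

Under (A1) and (A2), the maxent density recovers the distribution of a sum from its moments at the best possible worst-case order, for every fixed sample size. Under the hypotheses of Theorem 2(b), its error is bounded uniformly in $n$ and $m$ by a negative power of $\binom{n+m}{n}$, and linearly many moments suffice for large deviation probabilities.

These results concern exact moments of univariate iid sums. The constants have not been evaluated, so the bounds do not rank methods at a particular small $m$. The exponents in Theorems 2(b) and 3 agree only up to a constant factor. We do not claim Theorem 2(b) for general two-sided exponential tails.

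## Appendix A

Write $F=f_n$ and $S=S_n$, and let $\varphi$ be the characteristic function of $Y$. We first collect some elementary facts.

The integrand $\rho(u,v)=u\log(u/v)-u+v$ satisfies
$$\rho(u,v)\le\frac{(u-v)^2}{v},\qquad \rho(u,v)\le C\Big\{u\log^2\frac uv+(\sqrt u-\sqrt v)^2\Big\}.\tag{3}$$
For the second bound, consider $u\le ev$ and $u>ev$ separately. Normalizing $e^{-P}$ can only decrease $D(F\|e^{-P})$. Hence, if $P\ge G$ and $\deg P\le m$,
$$D_{n,m}\le D(F\|e^{-P})\le D(F\|e^{-G})+E(P-G)(S).\tag{4}$$

Condition (A2) implies $Ee^{|Y|/(3A)}\le2$. In proving upper bounds we enlarge $A$ and assume $Ee^{|Y|/A}\le2$.

Condition (A1) gives $\|\Delta_hf\|_1\le2A|h|^\beta$. Taking $h=\pi/t$ yields
$$|\varphi(t)|\le\pi A|t|^{-\beta}.\tag{5}$$
So $F$ is continuous and $F\le C$ for $n\ge n_0=\lceil2/\beta\rceil$.

Condition (A1) also bounds $\sqrt f$ in the Sobolev space $H^{\beta/3}$. By Sobolev embedding, $\|f\|_p\le C$ for some $p>1$, and therefore $\int f\log f\le C$. Since $p_{n,2}$ is normal, the entropy power inequality gives
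$$D_{n,m}\le D_{n,2}\le D_{1,2}\le C.\tag{6}$$

We also use Chebyshev's bounds. A polynomial of degree at most $k$ bounded by one on $[-R,R]$ has $k$-th coefficient at most $(2/R)^k$ in modulus, and is bounded by $(2|x|/R)^k$ for real $|x|\ge R$. If it is bounded by one on $[0,R]$, it is bounded by $(4x/R)^k$ for $x\ge R$.

Finally, fix an even probability density $\omega$ supported in $[-1,1]$ whose square root is smooth on $\mathbb R$.

**Proof of Lemma 1.** The integral bound is immediate. Write $f^h=f(\cdot+h)$ and $g=f\,1\{f>4f^h\}$. Then $g\le d_h$, $g\le f$ and $f-g\le4f^h$. Therefore
$$F=g^{*n}+\sum_{j=0}^{n-1}g^{*j}*(f-g)*f^{*(n-1-j)}\le b_h+4nF(\cdot+h),$$
which is (1).

Next, $\Delta_h^nF=(\Delta_hf)^{*n}$ and $(\Delta_hf)^2\le d_h\,(f+f^h)/2$. The Cauchy–Schwarz inequality in the convolution integral gives
$$|\Delta_h^nF|^2\le b_h\cdot\big((f+f^h)/2\big)^{*n}=b_h\sum_{j=0}^n2^{-n}\binom njF(\cdot+jh).\qquad\blacksquare$$

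**Proof of Lemma 2.** Constants here depend on $n$. Put $s=\beta n$ and $N=n+1$. For a kernel $W$, write $W_r(x)=W(x/r)/r$.

*Step 1: a positive regularization.* Let $W$ be the probability density proportional to $(1+x^2)^{-N}$. For $j\le N$,
$$|W^{(j)}|\le CW,\quad W*W\le CW,\quad W_2\asymp W,\quad W(x+y)\le CW(x)(1+y^2)^N.$$
Let $K=\sum_{j=1}^n(-1)^{j+1}\binom nj\omega_j$, the usual Jackson–Stechkin kernel. It has integral one. Define
$$\bar F_r=F*W_r,\qquad U_r=F*K_r,\qquad B_r(x)=\int\{b_h(x)+b_h(x-h)\}W_r(h)\,dh.$$
Then $\int B_r\le Cr^{2s}$ and $F-U_r=(-1)^n\int\Delta_h^nF\,\omega_r(h)\,dh$.

Integrate (1), taken at $x-h$, against $W_r(h)$. Apply (2) and the Cauchy–Schwarz inequality to the formula for $F-U_r$. This gives, almost everywhere,
$$\bar F_r\le4nF+B_r,\qquad(F-U_r)^2\le CB_r(F+\bar F_r).\tag{7}$$

Consider the closed set $\Omega_r=\{U_r\le\bar F_r/(16n)\}$. We claim that $\bar F_r\le CB_r$ almost everywhere on it. If $\bar F_r>2B_r$, the first inequality in (7) gives $\bar F_r\le8nF$, so $U_r\le F/2$. The second then gives $F\le CB_r$, proving the claim. Hence
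$$\int_{\Omega_r}\bar F_r\le Cr^{2s}.\tag{8}$$

Choose a smooth function $\chi\ge1/(32n)$ with $\chi(t)=t$ for $t\ge1/(16n)$, and set
$$q_r=\bar F_r\,\chi(U_r/\bar F_r).$$
Then $q_r=U_r$ outside $\Omega_r$. Since $|U_r^{(j)}|+|\bar F_r^{(j)}|\le Cr^{-j}\bar F_r$, we have for $j\le N$
$$q_r\asymp\bar F_r\asymp q_{2r},\qquad|q_r^{(j)}|\le Cr^{-j}q_r,\qquad q_r(x+y)\le Cq_r(x)(1+y^2/r^2)^N.\tag{9}$$
As $r\to0$, both $\bar F_r$ and $U_r$ tend to $F$ almost everywhere, and so does $q_r$.

*Step 2: comparison of consecutive scales.* Put
$$e_r=\sum_{j=0}^Nr^j\,|(q_r-q_{2r})^{(j)}|\big/q_r .$$
By (9), $e_r\le C$. On the open complement of $\Omega_r\cup\Omega_{2r}$,
$$q_r-q_{2r}=K_r*(F-U_{2r})-K_{2r}*(F-U_r).$$
Differentiate the kernels, and use (7) and the Cauchy–Schwarz inequality. On that set we obtain
$$(e_rq_r)^2\le C\{W_r*(B_r+B_{2r})\}\,\bar F_r.$$
Together with (8), this yields $\int e_r^2q_r\le Cr^{2s}$. In particular $\|\sqrt{q_r}-\sqrt{q_{2r}}\|_2\le Cr^s$. Summing over smaller dyadic scales and using Fatou's lemma,
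$$\|\sqrt{q_r}-\sqrt F\|_2\le Cr^s.\tag{10}$$
Because $e_r$ is bounded, (10) allows a change of weight:
$$\int e_r^2F+\int e_r^2q_\delta\le Cr^{2s}\qquad(\delta\le r).\tag{11}$$

*Step 3: the logarithm.* We telescope over scales, as in Meyer (1981). Let $\ell_r=\log q_r-\log q_{2r}$. By (9), the chain rule and the mean value theorem, $|\ell_r^{(j)}|\le Cr^{-j}e_r$ for $0\le j\le N$. Summing over $r=\delta/2,\delta/4,\dots$ and using (11) gives
$$\|\log(F/q_\delta)\|_{L^2(F)}\le C\delta^s.\tag{12}$$
Now sum over $r=\delta,2\delta,\dots$ until a scale in $[1,2)$ is reached. At that scale $(\log q_r)^{(N)}$ is bounded, by (9). Since $N>s$,
$$\|(\log q_\delta)^{(N)}\|_{L^2(q_\delta)}\le C+C\sum_{i\ge0}(2^i\delta)^{s-N}\le C\delta^{s-N}.$$

Let $\Theta$ be a real Schwartz function whose Fourier transform equals one near zero and is supported in $[-1,1]$. Set $G=-(\log q_\delta)*\Theta_\delta$. It has bandwidth $1/\delta$. Since $\log q_\delta$ is $(C/\delta)$-Lipschitz, $|G'|\le C/\delta$ and $|G+\log q_\delta|\le C$.

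All moments of $\Theta$ of positive order vanish. Taylor's formula with integral remainder, Minkowski's inequality and the last bound in (9) give
$$\|G+\log q_\delta\|_{L^2(q_\delta)}\le C\delta^N\|(\log q_\delta)^{(N)}\|_{L^2(q_\delta)}\le C\delta^s.$$
Since $G+\log q_\delta$ is bounded, the same estimate holds in $L^2(F)$ by (10), and also $\|e^{-G/2}-\sqrt{q_\delta}\|_2\le C\delta^s$. Combine these two bounds with (10), (12) and the second inequality in (3). ∎

**Proof of Lemma 3.** Put $\lambda=m/n$ and $\tau=cT(\lambda)$. We may assume that $\lambda$ is large and $\tau\ge1$.

*Case $T=T_\alpha$, $\alpha>1$.* Bernstein's inequality for functions of exponential type gives $|G^{(m)}|\le\Gamma\tau^{m-1}$. Let $P$ be the Taylor polynomial of $G$ at zero of degree $m-1$, plus $\Gamma\tau^{m-1}x^m/m!$. Then
$$0\le P-G\le2\Gamma(e\tau x/m)^m.$$
By convexity, $E\exp(n|S/(nA)|^\alpha)\le2^n$. Applying $u^q\le q^qe^u$ with $q=m/\alpha$ gives
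$$ES^m\le2^n(nA)^m\lambda^{m/\alpha},$$
which is also true for $\alpha=\infty$. For small $c$, it follows that $E(P-G)(S)\le2\Gamma e^{-m}$.

*Reduction in the other two cases.* The function $G_2(x)=\{G(x)-G(0)-G'(0)x\}/x^2$ is entire of exponential type $\tau$. On $\mathbb R$ it is bounded by $\Gamma\min(\tau,2/|x|)$. By the Paley–Wiener theorem,
$$G_2(x)=\int_{-\tau}^\tau e^{itx}g(t)\,dt,\qquad\|g\|_1\le C\Gamma\tau.$$
Let $k$ be the largest even integer not exceeding $m/2-1$, and put
$$b=\frac1{60A},\qquad\eta=24\sqrt\lambda\,\exp\Big(-\frac k{8\sqrt\lambda}\Big)\in[e^{-k},1].$$
We shall construct polynomials $u_t$ of degree at most $k$, continuous in $t$, and a polynomial $v$ of degree at most $2k$, such that
$$|e^{itx}-u_t(x)|\le v(x)\quad(x\in\mathbb R,\ |t|\le\tau),\qquad v(S)\le6\eta e^{|S|/(2A)}.\tag{13}$$
Then
$$P=G(0)+G'(0)x+x^2\Big\{\operatorname{Re}\int u_tg(t)\,dt+\|g\|_1v\Big\}$$
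satisfies $P\ge G$ and $E(P-G)(S)\le C\Gamma\tau\eta2^n\le C\Gamma e^{-cn\sqrt\lambda}$, as required.

We use one observation in both cases. If $|e^{itx}-u_t(x)|\le\eta e^{b|x|}$ on a half-line starting at zero, then on that half-line
$$|e^{itx}-u_t(x)|\le3\eta(1+30b|x|/k)^k.\tag{14}$$
For $b|x|\le k$, this follows from $e^y\le1+2y$ on $[0,1]$. On that range $|u_t|\le2e^k$. For $b|x|>k$, Chebyshev's bound then makes the left side at most $3(4eb|x|/k)^k$. This gives (14), since $\eta\ge e^{-k}$ and $4e^2<30$.

*Case $T=\log$.* For $|w|<1$, expand
$$\exp(ibx\operatorname{artanh}w)=\sum_j\pi_j(x)w^j.$$
Each $\pi_j$ is a polynomial of degree at most $j$. Since $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$, Cauchy's estimate gives $|\pi_j(x)|\le e^{b|x|}$.

Take $w=\tanh(t/b)$ and $u_t=\sum_{j\le k}\pi_jw^j$. If $\tau\le(b/4)\log\lambda$, then $1-|w|\ge\lambda^{-1/2}$, so the remainder is at most $\eta e^{b|x|}$. By (14), the polynomial
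$$v=3\eta\{(1+30bx/k)^k+(1-30bx/k)^k\}$$
satisfies (13).

*Case $Y\ge0$, $T(\lambda)=\lambda^{1/4}$.* Let $\mathcal L_j$ be the Laguerre polynomials. With $w=it/(it-b)$, their generating function gives
$$e^{itx}=(1-w)\sum_j\mathcal L_j(bx)w^j.$$
Let $u_t$ be the part with $j\le k$. If $\tau\le b\lambda^{1/4}$, then $|w|\le\gamma^2$, where $\gamma^4=\sqrt\lambda/(1+\sqrt\lambda)$. Moreover $1-\gamma\ge1/(8\sqrt\lambda)$, so $3\gamma^k/(1-\gamma)\le\eta$.

For $y\ge0$ we have the classical bound $|\mathcal L_j(y)|\le e^{y/2}$. Hence (14) holds for $x\ge0$.

For $y=bx<0$, the numbers $\mathcal L_j=\mathcal L_j(y)$ are at least one. They satisfy Turán's inequality $\mathcal L_j^2\ge\mathcal L_{j-1}\mathcal L_{j+1}$ (Szegő, 1948). There are two possibilities.

- If $\mathcal L_{k+1}/\mathcal L_k\le1/\gamma$, then $\mathcal L_j\le\gamma^{k-j}\mathcal L_k$ for all $j>k$. Summing the remainder of the series gives $|e^{itx}-u_t|\le\eta\mathcal L_k$.
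- Otherwise $\mathcal L_j\le\gamma^{k-j}\mathcal L_k$ for all $j\le k$. Since $\mathcal L_0=1$, we get $|e^{itx}-u_t|\le1+|u_t|\le\eta\mathcal L_k$.

Thus $v=3\eta(1+30bx/k)^k+\eta\mathcal L_k(bx)^2$ satisfies (13), because $S\ge0$. ∎

**Proof of Theorem 1.** For large $m$, apply Lemma 2 with $1/\delta=cT(m/n)$, then Lemma 3 and (4). With constants depending on $n$, this gives
$$D_{n,m}\le C\,T(m)^{-2\beta n}\tag{15}$$
for each choice of $T$ allowed in Lemma 3. Bounded $m$ is covered by (6). This proves the upper bound.

For the lower bound it suffices to treat large $m$, since a pair that matches more moments also matches fewer. We first construct a signed measure with vanishing moments, using a product of the kind used by Ingham (1934). Put
$$J=m+2,\qquad R=J^{1/\alpha},\qquad a_j=10j^{-1/\alpha},$$
$$\Pi(x)=\prod_{j=1}^J\frac{\sin a_jx}{a_jx},\qquad g=\frac{\Pi^2}{\int\Pi^2},\qquad t=1+2\sum_{j=1}^Ja_j\asymp T_\alpha(m).$$
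The Fourier transform of $g$ vanishes outside $[-(t-1),t-1]$. Hence $g(x)\cos tx$ has vanishing moments of orders $0,\dots,m$, and $\int g(x)\cos^2tx\,dx=1/2$.

Let $\sigma^2=\sum a_j^2$. The inequalities $1-u^2/3\le(\sin u/u)^2\le(1+u^2/3)^{-1}$ give $\int\Pi^2\ge1/\sigma$, and $|\Pi(x)|\le2/\sigma$ for $|x|\ge1$. So $g\le2|\Pi|$ for $|x|\ge1$, and
$$g(x)\le2\cdot10^{-\lfloor|x|^\alpha\rfloor}\quad(1\le|x|<R),\qquad g(x)\le2\Big(\frac R{10|x|}\Big)^J\quad(|x|\ge R).$$

Equip the polynomials of degree at most $m$ with the supremum norm on $[-R,R]$. By Chebyshev's bound, the functional
$$P\mapsto\int_{|x|>R}P(x)g(x)\cos tx\,dx$$
has norm at most $R5^{-J}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_1$ on $[-R,R]$ of total variation at most $R5^{-J}$. The measure
$$\nu=1_{[-R,R]}(x)\,g(x)\cos tx\,dx+\nu_1$$
then annihilates all polynomials of degree at most $m$.

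As $m\to\infty$, we have $\operatorname{Re}\hat\nu(t)\to1/2$ and $\|\nu\|\le1+o(1)$. For finite $\alpha$,
$$\int e^{|x|^\alpha}d|\nu|\le C+R(e/5)^J\le C.$$
For $\alpha=\infty$, the measure is supported in $[-1,1]$. Multiply $\nu$ by a constant so that $\|\nu\|=1$. Then $|\hat\nu(t)|\ge1/3$ for large $m$.

Now set
$$f=|\nu|*\omega,\qquad\tilde f=f+\tfrac12t^{-\beta}\,\nu*\{\omega\sin(t\,\cdot)\}.$$
The function $\tilde f$ is a mixture, with mixing law $|\nu|$, of translates of the two densities $\omega(x)(1\pm\frac12t^{-\beta}\sin tx)$. These satisfy (A1) with a constant independent of $t$, because $t^{-\beta}\min(1,t|h|)\le|h|^\beta$. Squared Hellinger distance is jointly convex, so $f$ and $\tilde f$ satisfy (A1). They also satisfy (A2) for $A\ge A_0$, and their first $m$ moments agree.

Since $\omega$ is smooth, the characteristic functions satisfy $|\varphi(t)|=O(t^{-2})$ and $|\tilde\varphi(t)|\ge ct^{-\beta}$. Therefore
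$$V(f_n,\tilde f_n)\ge|\tilde\varphi(t)^n-\varphi(t)^n|\ge ct^{-\beta n}.\qquad\blacksquare$$

Theorem 2 needs two more lemmas, with constants independent of $n$. For $L\ge1$, write $Q=e^L$. For $n\ge n_0$, define the entire function
$$U(z)=\frac1{2\pi}\int_{-H}^H\varphi(u)^ne^{-iuz}\,du,\qquad H=Q^{C_1}.$$
It is real on $\mathbb R$. By (5), for large $C_1$,
$$\sup_{\mathbb R}|U-F|\le(\pi AH^{-\beta/2})^n\le e^{-8nL}.\tag{16}$$
The next lemma is a version of the saddlepoint method for complex arguments.

**Lemma 4.** *Assume (A1) and (A2), and fix $C_0$. There are constants $C_1,C_2$ with the following property. Suppose $I(\theta)\le L$, $E_\theta\exp(|Y|/Q^{C_0})\le2$ and $n\ge Q^{C_2}$. Then, with $\mu=E_\theta Y$,*
$$\big|\log|U(z)|+nI(\theta)\big|\le n\qquad\text{for }|z-n\mu|\le nQ^{-C_2}.$$

**Proof.** *Step 1: the size of $\theta$.* Let $I=I(\theta)$ and $Z(y)=\theta y-\log M(\theta)$. Then $E_\theta|Z|\le I+2/e\le2L$. For $\theta\ne0$, the interval $\{|Z|\le4L\}$ has length $8L/|\theta|$ and $f_\theta$-mass at least $1/2$. Its $f$-mass is therefore at least $e^{-4L}/2$. Since $\|f\|_p\le C$ for some $p>1$,
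$$|\theta|\le Q^C.\tag{17}$$
This step uses only (A1) and $I\le L$.

*Step 2: decay in the imaginary direction.* For $|u|\ge H$, put $h=\pi/u$ and
$$\Delta(\sigma)=\int e^{\sigma y}|f(y)-f(y+h)|\,dy.$$
The identity
$$(1+e^{-\sigma h})M(\sigma+iu)=\int e^{(\sigma+iu)y}\{f(y)-f(y+h)\}\,dy$$
shows that $|M(\sigma+iu)|\le\Delta(\sigma)$.

For large $C_1$, we have $|\theta h|\le1$ and $\Delta(0)\le e^{-L}/4$. Splitting the integral at $Z=40L$ and using Markov's inequality, we also have
$$\frac{\Delta(\theta)}{M(\theta)}\le2A|h|^\beta e^{40L}+\Pr\nolimits_\theta(Z>40L)+e\Pr\nolimits_\theta(Z>39L)\le\frac14.$$
The convex function $\sigma\mapsto\Delta(\sigma)e^{-\sigma\mu}$ is thus at most $e^{-I}/4$ at $0$ and at $\theta$, and hence between them.

Let $\psi(w)=E_\theta e^{w(Y-\mu)}$. We have shown that
$$|\psi(w)|\le\tfrac14\quad\text{if }|\operatorname{Im}w|\ge H\text{ and }\operatorname{Re}w\text{ lies between }-\theta\text{ and }0.\tag{18}$$
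By Cramér's inequality (Petrov, 1975, Chapter I), a characteristic function bounded by $q<1$ for $|u|\ge H$ is bounded by $1-(1-q^2)u^2/(8H^2)$ for $|u|<H$. Hence
$$|\psi(iu)|\le e^{-u^2/(10H^2)}\qquad(|u|\le H).\tag{19}$$
In particular, $v=\operatorname{Var}_\theta Y$ lies between $Q^{-C}$ and $Q^C$.

*Step 3: the saddlepoint.* Write $z=n(\mu+\xi)$ with $|\xi|\le\eta$. Here $\eta$ is a negative power of $Q$, to be chosen after all the bounds written $Q^C$. Then
$$U(z)=e^{-nI-n\theta\xi}\,\frac1{2\pi i}\int_{-\theta-iH}^{-\theta+iH}\{\psi(w)e^{-w\xi}\}^n\,dw.\tag{20}$$
On the strip $|\operatorname{Re}w|\le Q^{-C_0}/2$, the first three derivatives of $\psi$ are bounded by $Q^C$. So on a disc $|w|\le a=Q^{-C}$, the function $\Lambda=\log\psi$ is analytic, with $|\Lambda'''|\le Q^C$ and $|\Lambda''-v|\le v/10$.

For small $\eta$, Rouché's theorem gives $w_0$ with $\Lambda'(w_0)=\xi$ and $|w_0|\le2\eta/v\le a/4$. Deform the path in (20) into two horizontal segments and the vertical segment through $w_0$.

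On the part $w=w_0+iu$, $|u|\le a/2$, we have
$$\Lambda(w)-\Lambda(w_0)-iu\xi=-\Lambda''(w_0)u^2/2+O(Q^C|u|^3),$$
and the real part of this expression is at most $-0.45vu^2$. The integral of the integrand with respect to $u$ over this part is therefore
$$e^{n\{\Lambda(w_0)-w_0\xi\}}\Big(\frac{2\pi}{n\Lambda''(w_0)}\Big)^{1/2}\{1+O(Q^Cn^{-1/2})\},$$
where $|\Lambda(w_0)-w_0\xi|\le Q^C\eta$.

The rest of the path has length at most $Q^C$. On it, (17), (18), (19) and the bound on $\psi'$ give
$$|\psi(w)e^{-w\xi}|\le e^{-2\gamma}+Q^C\eta,\qquad\gamma=\frac{a^2}{320H^2}.$$
Choose $\eta$ so small that this is at most $e^{-\gamma}$, and that $|\theta\xi|$ and $|\Lambda(w_0)-w_0\xi|$ are at most $\gamma/10$. For $n\ge Q^{C_2}$ with $C_2$ large, the central part dominates. The factor multiplying $e^{-nI}$ in (20) then has modulus between $e^{-n}$ and $e^n$. Enlarge $C_2$ so that $Q^{-C_2}\le\eta$. ∎

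**Lemma 5.** *Let $G_0:\mathbb R\to\mathbb R$ be $\Gamma$-Lipschitz, let $r>0$, and let $N\ge3$ be an integer. There is a function $G$ of bandwidth $18N/r$ with $|G'|\le C\Gamma N$ and $|G-G_0|\le\Gamma r$. Moreover,*
$$|G(x)-G_0(x)|\le12\,\Gamma r\,e^{-N}$$
*whenever $G_0$ extends analytically from $(x-r,x+r)$ to the disc $|z-x|<r$ with derivative bounded by $\Gamma$.*

**Proof.** Put $a=r/6$ and $G=G_0*K$, where
$$K(y)=\frac{\sin(2Ny/a)}{\pi y}\Big(\frac{\sin(y/a)}{y/a}\Big)^N.$$
The Fourier transform of $K$ equals one on $[-N/a,N/a]$ and vanishes outside $[-3N/a,3N/a]$. Direct integration gives $\|K\|_1\le CN$ and $\int|y|^j|K|\le2a^j$ for $1\le j\le N-1$. This proves the first assertions.

At a point $x$ as in the last assertion, the Taylor coefficient of order $j\ge1$ is at most $\Gamma r^{1-j}$ in modulus. The remainder after degree $N-2$ is thus at most $2\Gamma r(2|y|/r)^{N-1}$ for every real increment $y$. For $|y|>r/2$, this uses the Lipschitz bound and the bounds on the individual terms. The moments of $K$ of orders $1,\dots,N-2$ vanish, so the error is at most $4\Gamma r\,3^{-(N-1)}$. ∎

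**Proof of Theorem 2(a).** By (6), we may assume that $n$ is large and $m\le n$. Apply Lemma 4 with $L=1$ and $\theta=0$, and put $y=x-ES$. There is $r=cn$ such that $|\log|U||\le n$ on the disc $|y|\le2r$. By (16), $U$ is positive on its real diameter.

By the Borel–Carathéodory inequality, $-\log U=\sum_jc_jy^j$ with real coefficients satisfying $|c_j|\le4n(2r)^{-j}$. Define
$$P=\sum_{j<m}c_jy^j+10n(y/r)^m.$$

For $|y|\le r$, the difference $w=P+\log U$ lies in $[0,12n(y/r)^m]$. By (3) and (16),
$$\rho(F,e^{-P})=\rho(F,U)+F(w-1+e^{-w})+(F-U)(1-e^{-w})\le\tfrac12Fw^2+2e^{-8n}.$$
For $|y|>r$, we have $2n(y/r)^m\le P\le18n(y/r)^m$. Since $F\le C$,
$$\rho(F,e^{-P})\le CnF\,(y/r)^m+e^{-2n(y/r)^m}.$$
Integrating and using (4),
$$D_{n,m}\le Cn^2r^{-2m}E(S-ES)^{2m}+Ce^{-n}.$$
Bernstein's inequality for sums gives $E(S-ES)^{2m}\le(Cmn)^m$ for $m\le n$. Also $e^{-n}\le(m/n)^m$. Hence $D_{n,m}\le Cn^2(Cm/n)^m$, which gives the claim after enlarging $C$. ∎

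**Proof of Theorem 2(b).** By Appendix B, we may assume (A3). Under either hypothesis, Lemma 3 holds with $T$ a positive power. For bounded $n$, the result follows from (15), so let $n\ge2n_0$.

*Step 1: reduction.* Let $L$ exceed a large constant. We shall construct a function $G$ of bandwidth $Q^C$, with $|G'|\le nQ^C$, and a set $\mathcal E\subset\mathbb R$, such that
$$|G+\log F|\le e^{-nL}\ \text{ on }\mathcal E,\qquad\frac{nL}4\le G\le CnL\ \text{ off }\mathcal E,\qquad\Pr(S\notin\mathcal E)\le Cn^2e^{-nL/2}.\tag{21}$$

Suppose this is done, and put $\tilde G=G+e^{-nL/4}x^2$. Then (21) and $F\le C$ give
$$\int e^{-\tilde G}\le1+Ce^{-nL/8},\qquad\int F(\log F+\tilde G)\le Cn^3Le^{-nL/4}.$$
So $D(F\|e^{-\tilde G})\le Ce^{-nL/9}$.

For $m\ge Cn$, choose $L=c\log(m/n)$ with $c$ so small that Lemma 3 applies to $G$. Add $e^{-nL/4}x^2$ to the polynomial it provides. By (4),
$$D_{n,m}\le C(n/m)^{cn}.$$
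Since $\binom{n+m}n\le(2em/n)^n$, this proves the theorem for $m\ge Cn$.

For $4\le m\le cn$, use part (a) and $\binom{n+m}m\le(2en/m)^m$. In the remaining range $m\asymp n$, part (a), (6) and monotonicity in $m$ give $D_{n,m}\le Ce^{-cn}$, which suffices. It remains to establish (21). Let $C_2$ be given by Lemma 4, with $C_0$ such that $Ae^{AL}\le Q^{C_0}$ for all $L\ge1$.

*Step 2: the case $n\ge Q^{C_2}$.* The function $I$ increases as $\theta$ moves away from zero. By (17) and (A3), the set $\{I\le L\}$ is bounded and stays a positive distance inside the domain of $M$. It is therefore a compact interval with $I=L$ at both ends. Put
$$\mathcal J=\{nE_\theta Y:I(\theta)\le L\},\qquad\mathcal E=\{nE_\theta Y:I(\theta)\le L/2\}.$$
Chernoff's bound gives $\Pr(S\notin\mathcal E)\le2e^{-nL/2}$.

Lemma 4 applies around each point of $\mathcal J$, and $U>0$ on $\mathcal J$ by (16). On the discs of half the radius, the Borel–Carathéodory inequality gives $|(\log U)'|\le\Gamma=Q^C$. Take $\Gamma\ge2Q^{C_2}$ and $r=n/\Gamma$. Define
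$$G_0=\min(-\log U,\,3nL/4)\ \text{ on }\mathcal J,\qquad G_0=3nL/4\ \text{ off }\mathcal J.$$
At the ends of $\mathcal J$, we have $-\log U\ge n(L-1)>3nL/4$. Thus $G_0$ is $\Gamma$-Lipschitz.

Within distance $r$ of $\mathcal E$, we have $-\log U\le nL/2+n<3nL/4$. That neighbourhood therefore lies in $\mathcal J$, and $G_0=-\log U$ on it. Off $\mathcal E$, we have $nL/2-n\le G_0\le3nL/4$.

Apply Lemma 5 with $N=\lceil3nL\rceil$. The bandwidth is at most $Q^C$. The error $|G-G_0|$ is at most $n$ everywhere and at most $12ne^{-3nL}$ on $\mathcal E$. With (16), this gives (21).

*Step 3: the case $2n_0\le n<Q^{C_2}$.* Put $\varepsilon=e^{-4nL}$. Since $d_h\le4\{f+f(\cdot+h)\}$, the function $d_h^{*n_0}$ is bounded by $C$. Hence, for a suitable $h_0=Q^{-C}$,
$$\|b_h\|_\infty\le C(4A^2|h|^{2\beta})^{n-n_0}\le\varepsilon\qquad(|h|\le h_0).$$
Let $\tilde U=U+\varepsilon$. By (1) and (16), on the real line,
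$$\varepsilon/2\le\tilde U\le C,\qquad\tilde U(x+h)\le16n\,\tilde U(x)\quad(|h|\le h_0).$$

The function $\tilde U$ is entire of exponential type $H$ and bounded on $\mathbb R$. So $\log|\tilde U(x+z)|$ is at most $H|\operatorname{Im}z|$ plus the Poisson integral of $\log\tilde U$. Let
$$|z|\le a=\min\{1/H,\ h_0/(nL)\}.$$
The Poisson mass outside $[x-h_0,x+h_0]$ is then at most $C/(nL)$, and there $\log\tilde U\le\log\tilde U(x)+CnL$. It follows that
$$|\tilde U(x+z)|\le Cn\,\tilde U(x).$$

By Cauchy's estimate, there is $\Gamma=Cn/a\le Q^C$ such that $\tilde U$ has no zeros, and $|\tilde U'/\tilde U|\le\Gamma$, within distance $1/\Gamma$ of the real line.

Apply Lemma 5 to $G_0=-\log\tilde U$, with $r=1/\Gamma$ and $N=\lceil3nL\rceil$. The bandwidth is at most $Q^C$, because $n<Q^{C_2}$. Also $|G+\log\tilde U|\le12e^{-3nL}$ everywhere.

The first two parts of (21) now hold with $\mathcal E=\{F\ge e^{-2nL}\}$. For the third, split at $|S|=e^{nL}$ to get
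$$\Pr(S\notin\mathcal E)\le2e^{-nL}+e^{-2nL}ES^2.\qquad\blacksquare$$

**Proof of Theorem 3.** For $0\le a\le1/2$, let $f^{(a)}$ be the convolution of the gamma density of shape 3 and scale 1 with
$$e^{-x}+ae^{-4x}\mathcal L_{m+1}(4x),\qquad x>0.$$
By orthogonality of the Laguerre polynomials, the moments of orders $0,\dots,m$ do not depend on $a$.

Since $|\mathcal L_{m+1}(4x)|\le e^{2x}$, the density $f^{(a)}$ lies between $1/2$ and $3/2$ times the gamma density of shape 4. This gives (A2) and, by Appendix B, (A3). Its Fisher information is at most that of the gamma density of shape 3, which is one. This gives (A1) for every $\beta\le1$.

The characteristic function of $f^{(a)}$ is $(1-it)^{-4}(1+a\zeta)$, where
$$\zeta=\frac{(1-it)(-it)^{m+1}}{(4-it)^{m+2}}.$$
Take $t^2=m/n$, so that $|\zeta|\ge\frac14(1+16n/m)^{-(m+1)/2}$. Choose $a=\min\{1/2,\,1/(2n|\zeta|)\}$. Then $|(1+a\zeta)^n-1|\ge na|\zeta|/2$. For $f=f^{(0)}$ and $\tilde f=f^{(a)}$, this gives
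$$V(f_n,\tilde f_n)\ge\frac1{16}\min\big\{1,\ n(1+16n/m)^{-(m+1)/2}\big\}\,(1+m/n)^{-2n}.$$

Both $(1+m/n)^n$ and $(1+n/m)^m$ are at most $\binom{n+m}n$, and $1+16n/m\le(1+n/m)^{16}$. This proves the first bound. For $m\le n$, use instead $1+16n/m\le17n/m$ and $(1+m/n)^n\le e^m$. ∎

**Proof of Corollary 1.** For $x\le nt$, we have $\Pr(S>x)\ge\Pr(Y>t)^n$. By Theorem 2(b), the absolute error is at most $C(1+\lambda)^{-cn}$. Choose $\lambda\ge4$ large enough. Lower tails are treated in the same way. ∎

**Proof of Theorem 4.** Standardize $Y$, and work with $S/\sqrt n$. The Fourier transform of the Edgeworth approximation is $e^{-t^2/2}\Pi_r(t)$. Here $\Pi_r$ is a polynomial of degree $3r$ whose leading coefficient has modulus $(|\kappa_3|/(6\sqrt n))^r/r!$.

Suppose $V(f_n,g_{n,r})\le1$. Then $|\Pi_r(t)|\le2e^{t^2/2}$ on $\mathbb R$. For $r\ge1$, Chebyshev's bound on $[-\sqrt r,\sqrt r]$ gives
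$$\Big(\frac{|\kappa_3|}{6r\sqrt n}\Big)^r\le2e^{r/2}\Big(\frac2{\sqrt r}\Big)^{3r}.$$
Hence $r\le C'n$, which is the second assertion.

Chebyshev's bound on $[-\sqrt n,\sqrt n]$ now shows that, at $t=u\sqrt n$ with $u\ge1$,
$$e^{-t^2/2}|\Pi_r(t)|\le\epsilon(u)^n,\qquad\epsilon(u)=2\sqrt e\,(2u)^{3C'}e^{-u^2/2}.$$
There is $u\ge1$ with $|\varphi(u)|\ge2\epsilon(u)$, since otherwise Fourier inversion would make $f$ analytic. For this $u$, which depends on neither $n$ nor $r$, we get $V(f_n,g_{n,r})\ge|\varphi(u)|^n/2$. ∎

## Appendix B

We verify (A3), with a larger constant, in three cases. Assume (A1) and (A2). The variational inequality for relative entropy gives
$$E_\theta|Y|\le3A\{I(\theta)+\log2\}.\tag{22}$$

- **$f$ is log-concave.** Then $f_\theta$ is log-concave. Borell's lemma (Borell, 1974) gives $E_\theta\exp\{|Y|/(CE_\theta|Y|)\}\le2$ with an absolute constant $C$. Together with (22), this gives (A3).

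- **$f$ lies between two positive multiples of a gamma density.** Then $f_\theta$ lies between fixed multiples of a gamma density of the same shape and another scale. By scaling, the inequality of the preceding case holds, with a constant depending on the shape and the multiples. Again (22) gives (A3).

- **$\alpha>1$.** Put $L=\max\{1,I(\theta)\}$ and $Q=e^L$. By (17), $|\theta|\le Q^C$. Young's inequality and (A2) give $\log M(\theta\pm1)\le Q^C$, and Jensen's inequality gives $\log M(\theta)\ge-C|\theta|$. Hence $E_\theta e^{|Y|}\le\exp(Q^C)$. A second use of Jensen's inequality gives $E_\theta\exp(|Y|/Q^{C'})\le2$, which is (A3).

## 7 References

- Barndorff-Nielsen, O. *Information and Exponential Families in Statistical Theory.* Chichester: Wiley, 1978.
- Barron, A.R., and C. Sheu. "Approximation of Density Functions by Sequences of Exponential Families." *Annals of Statistics* 19 (1991): 1347–1369.
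- Bizeul, P., and B. Klartag. "Polynomial Approximation in $L^2$ of the Double Exponential via Complex Analysis." arXiv:2502.07448, 2025.
- Bobkov, S.G. "Moments of the Scores." *IEEE Transactions on Information Theory* 65 (2019): 5294–5301.
- Bobkov, S.G. "Fisher-type Information Involving Higher Order Derivatives." arXiv:2412.10200, 2024.
- Bobkov, S.G., G.P. Chistyakov, and F. Götze. "Rate of Convergence and Edgeworth-type Expansion in the Entropic Central Limit Theorem." *Annals of Probability* 41 (2013): 2479–2512.
- Borell, C. "Convex Measures on Locally Convex Spaces." *Arkiv för Matematik* 12 (1974): 239–252.
- Borwein, J.M., and A.S. Lewis. "Convergence of Best Entropy Estimates." *SIAM Journal on Optimization* 1 (1991): 191–205.
- Daniels, H.E. "Saddlepoint Approximations in Statistics." *Annals of Mathematical Statistics* 25 (1954): 631–650.
- Do, N.T., and Q.H. Dao. "Optimal Recovery from Moments and Polynomial-time Density Estimation for Gaussian Location Mixtures." arXiv:2611.36890, 2026.
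- Field, C.A., and F.R. Hampel. "Small-sample Asymptotic Distributions of M-estimators of Location." *Biometrika* 69 (1982): 29–46.
- Frontini, M., and A. Tagliani. "Entropy-convergence in Stieltjes and Hamburger Moment Problem." *Applied Mathematics and Computation* 88 (1997): 39–51.
- Harremoës, P. "Maximum Entropy and the Edgeworth Expansion." *Proceedings of the IEEE Information Theory Workshop* (2005): 68–71.
- Ingham, A.E. "A Note on Fourier Transforms." *Journal of the London Mathematical Society* 9 (1934): 29–32.
- Lubinsky, D.S. "A Survey of Weighted Polynomial Approximation with Exponential Weights." *Surveys in Approximation Theory* 3 (2007): 1–105.
- Meyer, Y. "Remarques sur un théorème de J.-M. Bony." *Rendiconti del Circolo Matematico di Palermo*, Supplement 1 (1981): 1–20.
- Novi Inverardi, P.L., and A. Tagliani. "Stieltjes and Hamburger Reduced Moment Problem When MaxEnt Solution Does Not Exist." *Mathematics* 9 (2021): 309.
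- Petrov, V.V. *Sums of Independent Random Variables.* Berlin: Springer, 1975.
- Szegő, G. "On an Inequality of P. Turán Concerning Legendre Polynomials." *Bulletin of the American Mathematical Society* 54 (1948): 401–405.
- Wu, X., and S. Wang. "Maximum Entropy Approximation of Small Sample Distributions." Working paper, Texas A&M University, 2006.
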